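# Exact control conditions for a general iterative method for continuous monotone and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung studied a general iterative method with weights $\alpha_n$ that composes the resolvents, with a common parameter $r_n$, of a continuous monotone mapping and a continuous pseudocontractive mapping in a Hilbert space. He proved strong convergence under four control conditions, including $\liminf r_n>0$. We determine exactly how far these can be relaxed. The method converges strongly to the intended common solution for all admissible data if and only if $\sum\alpha_n=\infty$ and $\sum_{n\in N}\alpha_n=o(1+\sum_{n\in N}\min\{1,r_n^2\})$ uniformly over integer intervals $N$ as $\min N\to\infty$. Two counterexamples show the limits of this criterion. For every sequence $r_n\to0$ with $\sum r_n^2=\infty$, suitable weights satisfying it give divergence for a pair of linear maximal monotone operators. The same happens for bounded linear mappings if one of the two resolvent parameters is multiplied by a suitable factor tending to $1$.

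**MSC:** 47H05; 47H09; 47J20; 47J25

**Keywords:** general iterative method; continuous monotone mapping; continuous pseudocontractive mapping; control condition; vanishing resolvent parameter

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Recall that $F:C\to H$ is *monotone* when $\langle x-y,Fx-Fy\rangle\ge0$ on $C\times C$, and that $T:C\to C$ is *pseudocontractive* when $I-T$ is monotone. Write $\mathrm{VI}(C,F)$ for the set of $x\in C$ such that $\langle Fx,y-x\rangle\ge0$ for all $y\in C$, and put
$$\Omega=\mathrm{VI}(C,F)\cap\operatorname{Fix}(T).$$
Continuous mappings of these two kinds have firmly nonexpansive resolvents $F_r,T_r:H\to C$. These were used by Zegeye [1] and by Zegeye and Shahzad [2] to approximate common solutions.

In 2015, building on the methods of Halpern [3], Moudafi [4], and Marino and Xu [5], Jung [6] considered the problem
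$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.1}$$
Here $A$ is strongly positive, $h'=\gamma f$ for a contraction $f$, and $C$ is a closed subspace. He proposed the implicit and explicit schemes
$$x_t=t(u+\gamma fx_t)+\bigl(I-t(I+\mu A)\bigr)T_{r_t}F_{r_t}x_t,\tag{1.2}$$
$$x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)T_{r_n}F_{r_n}x_n,\tag{1.3}$$
with $\alpha_n\in[0,1]$ and $r_t,r_n>0$. He proved strong convergence of (1.2) when $\liminf_{t\to0}r_t>0$, and of (1.3) under the following conditions:

- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ with $\sum\sigma_n<\infty$;
- (C4) $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$.

For Halpern-type methods whose resolvent parameters stay away from zero, it is known that variation conditions can be dropped; see [7, 8]. The closest work we know on vanishing parameters is the recent preprint [9]. It treats a viscosity iteration that combines an equilibrium resolvent with a fixed strongly quasi-nonexpansive mapping. It obtains a threshold with exponent $2$ in $r_n$ and permits sparse exceptional indices. For instance, with $\alpha_n=(n+2)^{-1}$ it allows $r_n=(n+2)^{-1/3}$, with much smaller values at the powers of two. The role of $\sum r_n^2$ in the proximal point algorithm goes back to Brézis and Lions [10]. Thus the exponent $2$ below is not new.

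In this paper we find the exact condition for (1.3), on an arbitrary closed convex set $C$. Put $\rho_n=\min\{1,r_n^2\}$ and consider

- (C5) $\displaystyle\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\alpha_m+\dots+\alpha_n}{1+\rho_m+\dots+\rho_n}=0.$

We prove that (1.3) converges to the intended point for all admissible data if and only if (C2) and (C5) hold (Theorem 3.2). Condition (C5) is much weaker than a termwise comparison of $\alpha_n$ with $r_n^2$. If $\alpha_n=1/(n+1)$, it suffices that $r_n=1$ at the perfect squares. The remaining parameters can be arbitrarily small, although their indices carry all but a finite amount of the weight.

The difficulty is that small steps follow the *sum* of the two monotone operators (compare Passty [11]), and a zero of the sum need not lie in $\Omega$. Moreover, continuous mappings need not be bounded on bounded sets. We shrink the orbit towards the solution, into a region where $F$ is bounded, and compare it there with a proximal orbit of the sum.

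This argument uses two features of Jung's setting: the common parameter and the continuity of the mappings. Theorem 3.3 shows that the criterion fails for two parameters whose ratio tends to $1$. Theorem 3.4 shows that it fails for general maximal monotone operators with a common parameter.

## 2 Preliminaries and lemmas

Weak convergence is denoted by $\rightharpoonup$, and $N_C$ is the normal cone operator of $C$. For a finite set $N$ of indices we write $\alpha(N)=\sum_{n\in N}\alpha_n$, and similarly for other sequences. We use standard facts on maximal monotone operators from [12]. In particular, their resolvents are everywhere defined and nonexpansive, their zero sets are closed and convex, and their graphs are sequentially weak-strong closed.

**Lemma 2.1** ([13]) *If $E:C\to H$ is continuous and monotone, then $E+N_C$ is maximal monotone. The sum of a maximal monotone operator and a continuous monotone mapping defined on all of $H$ is maximal monotone.*

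For continuous $F$ and $T$ as above, the operators
$$\mathcal F=F+N_C,\qquad \mathcal G=I-T+N_C,\qquad \mathcal M=\mathcal F+\mathcal G=F+\mathcal G$$
are therefore maximal monotone. The resolvents in (1.2) and (1.3) are $F_r=(I+r\mathcal F)^{-1}$ and $T_r=(I+r\mathcal G)^{-1}$. Clearly $\mathcal F^{-1}0=\mathrm{VI}(C,F)$. Testing the inclusion $0\in\mathcal Gx$ with the point $Tx\in C$ shows that $\mathcal G^{-1}0=\operatorname{Fix}(T)$. Hence $\Omega=\mathcal F^{-1}0\cap\mathcal G^{-1}0\subset\mathcal M^{-1}0$.

Fix $p\in\Omega$. To $x\in H$ and $r>0$ we attach
$$y=F_rx,\quad z=T_ry,\quad a=\frac{x-y}r\in\mathcal Fy,\quad b=\frac{y-z}r\in\mathcal Gz,\quad d=\|x-p\|^2-\|z-p\|^2.\tag{2.1}$$

**Lemma 2.2** *We have*
$$d=r^2\|a\|^2+r^2\|b\|^2+2r\langle a,y-p\rangle+2r\langle b,z-p\rangle,\tag{2.2}$$
*and all four terms are nonnegative. If $x_j\rightharpoonup\xi$ and the corresponding quantities satisfy $d_j/\min\{1,r_j^2\}\to0$, then $\xi\in\Omega$.*

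*Proof* Expand $x-p=(y-p)+ra$ and $y-p=(z-p)+rb$, and use monotonicity. In the second assertion, (2.2) shows that $a_j$, $b_j$, $x_j-y_j$ and $y_j-z_j$ tend to zero. Closedness of the graphs gives $0\in\mathcal F\xi\cap\mathcal G\xi$. □

When $\sum\rho_n=\infty$, we divide the nonnegative integers into consecutive intervals $P_0,P_1,\dots$, each as short as possible subject to $\rho(P_i)\ge1$. We call them *blocks*. Then $\rho(P_i)<2$, and an index with $r_n\ge1$ is always the last of its block.

**Lemma 2.3** *Conditions* (C2) *and* (C5) *imply* (C1) *and $\sum\rho_n=\infty$. If $\sum\rho_n=\infty$, then* (C5) *is equivalent to $\alpha(P_i)\to0$.*

*Proof* Taking $n=m$ in (C5) gives (C1). If $\sum\rho_n<\infty$, then (C5) forces $\sum\alpha_n<\infty$. For the equivalence, use $\rho(P_i)<2$ in one direction. In the other, note that an interval $N$ meets at most $\rho(N)+2$ blocks. □

## 3 Main results

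By *admissible data* we mean the following:

- a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$;
- a continuous monotone $F:C\to H$ and a continuous pseudocontractive $T:C\to C$ with $\Omega\neq\emptyset$;
- a bounded self-adjoint $A:H\to H$ with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, where $\overline\gamma>0$;
- a contraction $f:H\to H$ with constant $k\in(0,1)$;
- constants $\mu\ge0$ and $\gamma>0$ with $\kappa:=1+\mu\overline\gamma-\gamma k>0$;
- points $u,x_0\in H$.

The setting of [6] is included: regard the subspace $C$ as the Hilbert space and replace $F$ by $P_CF$.

Put $\overline A=I+\mu A$. The mapping $\overline A-\gamma f$ is Lipschitzian and $\kappa$-strongly monotone. Hence there is a unique $\widetilde x\in\Omega$ such that
$$\langle g,q-\widetilde x\rangle\le0\quad\text{for all }q\in\Omega,\qquad\text{where } g=u+\gamma f\widetilde x-\overline A\widetilde x.\tag{3.1}$$
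When $\gamma f=h'$, this point is the solution of (1.1). From now on $p=\widetilde x$ in (2.1).

If $0\le t\le1/\|\overline A\|$, then $\|I-t\overline A\|\le1-t(1+\mu\overline\gamma)$. So the right side of (1.2) is a $(1-\kappa t)$-Lipschitzian function of $x_t$, and
$$\bigl\|t(u+\gamma fx)+(I-t\overline A)T_rF_rx-\widetilde x-tg\bigr\|\le(1-\kappa t)\|x-\widetilde x\|.\tag{3.2}$$
In particular, (1.2) defines $x_t$ for small $t>0$. For this scheme the answer is a termwise condition and the usual proof suffices.

**Theorem 3.1** *Let $r_t>0$ be given. The net* (1.2) *converges strongly to $\widetilde x$ as $t\to0$ for all admissible data if and only if $t/r_t^2\to0$.*

*Proof* By (3.2),
$$\kappa\|x_t-\widetilde x\|^2\le\langle g,x_t-\widetilde x\rangle.$$
Thus $x_t$ is bounded, $\|x_t-T_{r_t}F_{r_t}x_t\|=O(t)$, and $d_t=O(t)$. If $t/r_t^2\to0$, Lemma 2.2 puts every weak sequential cluster point in $\Omega$. The displayed inequality and (3.1) then give $x_t\to\widetilde x$.

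Conversely, let $\Theta$ be the rotation of $\mathbb R^2$ through a right angle, and take
$$H=C=\mathbb R^2,\quad F=\Theta,\quad T=I+\Theta,\quad \mu=0,\quad f=0,\quad\|u\|=1.\tag{3.3}$$
Then $\Omega=\{0\}$ and $T_rF_r=(1+r^2)^{-1}I$. So $\|x_t\|=t(1+r_t^2)/(t+r_t^2)$, which tends to zero only if $t/r_t^2\to0$. □

For the explicit scheme, we compare a shrunken step of $T_rF_r$ with a resolvent step of $\mathcal M$. The identity used in the proof is the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter [14].

**Proposition 3.1** *Suppose that $\widetilde x=0$ and use the notation* (2.1). *Let $\lambda\in(0,1]$, $a'\in\mathcal Fw$, $b'\in\mathcal Gw$ and $v=a'+b'$. Then*

(i) $\langle\lambda(a+b)-v,\lambda z-w\rangle\ge-\langle a,y\rangle-\langle b,z\rangle-(\|a\|+\|a'\|)\|y-z\|$;

(ii) $\|\lambda z-w\|^2\le\|\lambda x-(w+rv)\|^2+d+2r\sqrt d\,\|a'\|$.

*Proof* (i) Since $0\in\mathcal F0$, monotonicity gives
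$$\langle\lambda a-a',\lambda y-w\rangle=\lambda\langle a-a',y-w\rangle+(1-\lambda)\langle a',w\rangle-\lambda(1-\lambda)\langle a,y\rangle\ge-\langle a,y\rangle.$$
Replacing $\lambda y$ by $\lambda z$ changes the left side by at most $(\|a\|+\|a'\|)\|y-z\|$. Now add the analogous inequality $\langle\lambda b-b',\lambda z-w\rangle\ge-\langle b,z\rangle$.

(ii) We have $\lambda x-(w+rv)=(\lambda z-w)+r(\lambda(a+b)-v)$. Expand the square and apply (i). By (2.2), $\|y-z\|=r\|b\|\le\sqrt d$ and
$$2r\langle a,y\rangle+2r\langle b,z\rangle+2r^2\|a\|\|b\|\le d,$$
which gives the assertion. □

**Theorem 3.2** *Let $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ be given. The sequence* (1.3) *converges strongly to $\widetilde x$ for all admissible data if and only if* (C2) *and* (C5) *hold.*

*Proof* We begin with necessity. Take $H=C=\mathbb R$, $F=0$, $T=I$, $\mu=0$, $u=0$, $\gamma=1$, $fx=x/2$ and $x_0=1$. Then $\widetilde x=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$, so (C2) is necessary.

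Next take the data (3.3) with $x_0=0$. Then $x_n=\theta_nu$, where $\theta_n\ge0$ and
$$\theta_{n+1}=\alpha_n+\frac{(1-\alpha_n)\theta_n}{1+r_n^2}\ge\theta_n+\alpha_n-(\alpha_n+\rho_n)\theta_n.$$
If $\theta_n\le\varepsilon\le1/2$ for $n\ge m$, summation gives $\alpha(N)\le2\varepsilon(1+\rho(N))$ for every finite interval $N\subset[m,\infty)$. So $\theta_n\to0$ implies (C5).

Now assume (C2) and (C5). The proof of sufficiency has six steps.

*Step 1. Basic estimates.* Let $y_n,z_n,a_n,b_n,d_n$ be the quantities (2.1) for $x_n$ and $r_n$, and put $e_n=x_{n+1}-z_n$. By Lemma 2.3 and (3.2), for large $n$,
$$\|x_{n+1}-\widetilde x-\alpha_ng\|\le(1-\kappa\alpha_n)\|x_n-\widetilde x\|.$$
Hence $\{x_n\}$ is bounded, and (1.3) gives $\|e_n\|\le c\alpha_n$ for a constant $c$.

We shall not need (1.3) again, so we translate $C$, $F$, $T$ and the iterates to make $\widetilde x=0$, keeping the vector $g$. Choose $R>0$ with $\|x_n\|\le R$ for all $n$. Then also $\|y_n\|,\|z_n\|\le R$. For large $n$,
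$$\|x_{n+1}\|^2\le(1-\kappa\alpha_n)\|x_n\|^2+2\alpha_n\langle g,x_{n+1}\rangle.\tag{3.4}$$
Since $d_n\le\|x_n\|^2-\|x_{n+1}\|^2+2R\|e_n\|$, every finite interval $N$ satisfies
$$d(N)\le R^2+2Rc\,\alpha(N).\tag{3.5}$$
For $q\in\Omega$, the inequality $\|z_n-q\|\le\|x_n-q\|$ gives
$$\langle x_{n+1}-x_n,q\rangle\ge-d_n/2-c\|q\|\alpha_n.$$
The left sides telescope, and therefore
$$\sum_{n\in N}|\langle x_{n+1}-x_n,q\rangle|\le2R\|q\|+d(N)+2c\|q\|\alpha(N).\tag{3.6}$$

*Step 2. Division into stretches.* We mark one index $m_i$ in each block $P_i$. If the last index of the block has $r_n\ge1$, we mark it. Otherwise we mark an index minimizing $d_n/\rho_n$. Every unmarked index has $\rho_n=r_n^2$, so
$$\frac{d_{m_i}}{\rho_{m_i}}\le d(P_i),\qquad\sum_{m_i<n<m_{i+1}}r_n^2\le4.\tag{3.7}$$
The *stretch* $J_i=\{n:m_i\le n<m_{i+1}\}$ lies in $P_i\cup P_{i+1}$. Hence $\alpha(J_i)\to0$ by Lemma 2.3.

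Using (C2), divide the indices $i$ into consecutive finite groups $\Gamma_l$, each as short as possible subject to $\sum_{i\in\Gamma_l}\alpha(J_i)\ge1$. For large $l$ this sum is at most $2$. The intervals $U_l=\bigcup_{i\in\Gamma_l}(P_i\cup P_{i+1})$ satisfy $\sup_l\alpha(U_l)<\infty$.

Let $X$ be the closed linear span of $\{x_n\}$, and let $\{q_\nu\}_{\nu\ge1}$ be dense in the separable set $\Omega\cap X$. By (3.5) and (3.6),
$$V_\nu=1+\sup_l\sum_{n\in U_l}|\langle x_{n+1}-x_n,q_\nu\rangle|$$
is finite. Define
$$\delta_i=d(P_i\cup P_{i+1})+\sum_{\nu\ge1}\frac{|\langle x_{m_{i+1}}-x_{m_i},q_\nu\rangle|}{2^\nu V_\nu}.$$
Then
$$M_1:=\sup_l\sum_{i\in\Gamma_l}\delta_i<\infty.\tag{3.8}$$

In Steps 3–5 we prove the following claim.

> If $i\to\infty$ along a subsequence on which $\delta_i\to0$, and if $m_i<n_i\le m_{i+1}$ and $x_{n_i}\rightharpoonup\xi$, then $\xi\in\Omega$.

All limits in those steps are taken along this subsequence, and we abbreviate $m=m_i$, $m'=m_{i+1}$. By (3.7) and the Cauchy–Schwarz inequality,
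$$\sum_{m\le n<m'}(d_n+\|e_n\|)+\sum_{m<n<m'}r_n\sqrt{d_n}\le\delta_i+c\,\alpha(J_i)+2\sqrt{\delta_i}\to0.\tag{3.9}$$

*Step 3. The two ends of the stretch have a common weak limit in $\Omega$.* After passing to a further subsequence, $x_m\rightharpoonup\zeta$ and $x_{m'}\rightharpoonup\zeta'$. By (3.7) and Lemma 2.2, both limits lie in $\Omega\cap X$. Since $\delta_i\to0$, the difference $\zeta'-\zeta$ is orthogonal to each $q_\nu$, and hence to $\zeta$ and $\zeta'$. Thus $\zeta'=\zeta$. Also $x_{m+1}\rightharpoonup\zeta$, because $\|x_{m+1}-x_m\|\le\sqrt{2d_m}+\|e_m\|\to0$.

*Step 4. There is $\lambda\in(0,1]$ with $0\in\mathcal M(\lambda\xi)$.* Continuity of $F$ at $0$ provides $\lambda\in(0,1]$ and $M_2$ with the following property, for the choice $a'=Fw$:

(S) If $v\in\mathcal Mw$, $\|w\|\le\lambda R$ and $\|v\|\le2R$, then $v=a'+b'$ with $a'\in\mathcal Fw$, $b'\in\mathcal Gw$ and $\|a'\|\le M_2$.

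On each stretch define
$$w_{m+1}=(I+\mathcal M)^{-1}(\lambda z_m),\qquad v_{m+1}=\lambda z_m-w_{m+1},$$
$$w_{n+1}=(I+r_n\mathcal M)^{-1}w_n,\qquad v_{n+1}=\frac{w_n-w_{n+1}}{r_n}\qquad(m<n<m').$$
Then $v_n\in\mathcal Mw_n$, and $\|w_n\|\le\lambda R$ because $0\in\mathcal M0$. Monotonicity gives $\langle v_n-v_{n+1},v_{n+1}\rangle\ge0$, so
$$\|v_n\|\le\|v_{m+1}\|\le2R\qquad(m<n\le m').$$
Thus (S) applies to all these pairs. Proposition 3.1(i), at the index $m$, yields
$$\|v_{m+1}\|^2\le3R(\|a_m\|+\|b_m\|)+(\|a_m\|+M_2)\sqrt{d_m}.$$
The right side tends to zero, since $\|a_m\|^2+\|b_m\|^2\le d_m/\rho_m\le\delta_i$.

For $m<n<m'$ we have $w_{n+1}+r_nv_{n+1}=w_n$. Proposition 3.1(ii) therefore gives
$$\|\lambda x_{n+1}-w_{n+1}\|^2\le\|\lambda x_n-w_n\|^2+d_n+2M_2r_n\sqrt{d_n}+4R\|e_n\|.$$
Initially, $\|\lambda x_{m+1}-w_{m+1}\|\le\|v_{m+1}\|+\|e_m\|\to0$. Summing and using (3.9), we obtain $\lambda x_{n_i}-w_{n_i}\to0$. So $w_{n_i}\rightharpoonup\lambda\xi$ and $v_{n_i}\to0$. Maximality of $\mathcal M$ gives $0\in\mathcal M(\lambda\xi)$.

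*Step 5. We have $\xi=\zeta$.* Let $w$ be any zero of $\mathcal M$, and choose $a'\in\mathcal Fw$ with $-a'\in\mathcal Gw$. Proposition 3.1(ii), with the factor $1$ in place of $\lambda$ and with $v=0$, gives
$$\langle x_{n+1}-x_n,w\rangle\ge-d_n-\|a'\|r_n\sqrt{d_n}-\|w\|\|e_n\|.$$
Sum first over $m<n<n_i$ and then over $n_i\le n<m'$. By (3.9) and Step 3,
$$\langle\zeta,w\rangle\le\langle\xi,w\rangle\le\langle\zeta,w\rangle.$$
So $\xi-\zeta$ is orthogonal to every zero of $\mathcal M$. Both $\zeta$ and $\lambda\xi$ are such zeros. Hence $\xi=\zeta\in\Omega$, which proves the claim.

*Step 6. Strong convergence.* Let $\varepsilon>0$. There is $\delta>0$ such that, for all large $i$ with $\delta_i<\delta$,
$$\langle g,x_{n+1}\rangle\le\varepsilon\qquad(n\in J_i).$$
Otherwise weak compactness and the claim would give $\xi\in\Omega$ with $\langle g,\xi\rangle\ge\varepsilon$, contrary to (3.1).

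By (3.8), each group contains at most $M_1/\delta$ indices $i$ with $\delta_i\ge\delta$. Thus, for large $l$,
$$\beta_l:=\sum_{i\in\Gamma_l}\sum_{n\in J_i}\alpha_n\max\{\langle g,x_{n+1}\rangle,0\}\le2\varepsilon+\frac{M_1R\|g\|}{\delta}\max_{i\in\Gamma_l}\alpha(J_i).$$
It follows that $\beta_l\to0$. Let $n(l)$ be the first index of $\bigcup_{i\in\Gamma_l}J_i$. For large $l$, (3.4) gives
$$\|x_{n(l+1)}\|^2\le e^{-\kappa}\|x_{n(l)}\|^2+2\beta_l$$
and
$$\|x_n\|^2\le\|x_{n(l)}\|^2+2\beta_l\qquad(n(l)\le n\le n(l+1)).$$
The first inequality shows that $x_{n(l)}\to0$, and the second that $x_n\to0=\widetilde x$. □

**Corollary 3.1** *Assume* (C2). *Suppose that there are indices $n_1<n_2<\cdots$ with $\inf_lr_{n_l}>0$ and $\sum_{n_l\le n<n_{l+1}}\alpha_n\to0$. Then* (1.3) *converges strongly to $\widetilde x$ for all admissible data, whatever the other parameters $r_n>0$ may be.*

*Proof* Clearly $\sum\rho_n=\infty$, and the number of indices $n_l$ in a block is bounded. Hence $\alpha(P_i)\to0$, and Lemma 2.3 applies. □

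**Corollary 3.2** *Let $\mathcal F,\mathcal G$ be maximal monotone operators on $H$ with a common zero, one of which is a continuous mapping defined on all of $H$. Use their resolvents in* (1.3)*, let $\Omega$ be their common zero set, and keep the assumptions on $A,f,\mu,\gamma$. Under* (C2) *and* (C5)*, the sequence converges strongly to $\widetilde x$.*

*Proof* Beyond maximal monotonicity of $\mathcal F$ and $\mathcal G$, the proof of sufficiency used only maximality of their sum and property (S). The former holds by Lemma 2.1. For the latter, take $a'=\mathcal Fw$ or $a'=v-\mathcal Gw$, according to which operator is continuous. □

We turn to the counterexamples. Both rest on a resonance. A slow unitary motion starts at $u$ and is nearly orthogonal to $u$ most of the time, and the resolvents hardly damp it. The weights are placed at its returns to $u$.

We use complex Hilbert spaces with inner product $(\cdot,\cdot)$, regarded as real spaces through $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. The parameters are assumed to satisfy
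$$r_n\to0,\qquad\sum r_n^2=\infty.\tag{3.10}$$

**Proposition 3.2** *Assume* (3.10). *Let $K$ be a compact skew-adjoint operator. Let $u=\sum_lu_l$ be the decomposition of a unit vector along the distinct eigenspaces of $K$, and suppose that $\sup_l\|u_l\|<\beta$. Given $j\ge1$, for every sufficiently late interval $N$ consisting of $j^2$ consecutive blocks there are points $\phi_n$ on the orbit $\{e^{-tK}u:t\in\mathbb R\}$ such that $\phi_{n+1}=e^{-r_nK}\phi_n$ and*

(i) $\sum_{n\in N}r_n^2\le2j^2$ *and* $\sum_{n\in N}r_n^2|(\phi_{n+1},u)|\le2j^2\beta$;

(ii) *each block of $N$ contains $j^3$ consecutive indices $n$ with $\|\phi_{n+1}-u\|\le1/j$.*

*Proof* Put $\phi(t)=e^{-tK}u$ and $\phi_n=\phi(s+r_0+\dots+r_{n-1})$, with $s$ still to be chosen. The function $\phi$ is a uniform limit of trigonometric polynomials, so it is almost periodic [15]. In particular, there is $\ell$ such that every real interval of length $\ell$ contains a time $t$ with $\|\phi(t)-u\|\le1/(2j)$.

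Let $r^*=\sup_{n\ge\min N}r_n$. Take $N$ so late that
$$r^*\le1,\qquad \ell+j^3r^*\le1/r^*,\qquad j^3r^*\|K\|\le1/(2j).$$
Each block of $N$ spans a time $\sum r_n\ge1/r^*$. Choose a return time $t$ within its first $\ell$ units of time. The first $j^3$ steps of the block that end at or after $t$ all end within $j^3r^*$ of $t$. This proves (ii) for every $s$.

The first bound in (i) follows from $\rho(P_i)<2$. The mean value of $|(\phi(t),u)|^2$ over the real line is $\sum_l\|u_l\|^4<\beta^2$. Hence the mean value, with respect to $s$, of the second sum in (i) is less than $2j^2\beta$. Some $s$ therefore satisfies (i). □

**Proposition 3.3** *Assume* (3.10). *Let $S_n$ be linear nonexpansive mappings and $\|u\|=1$. Let $N_1<N_2<\cdots$ be intervals, where $N_j$ consists of $j^2$ consecutive blocks. Suppose that for each $j$ there are unit vectors $\phi_n=\phi_n^{(j)}$ satisfying Proposition* 3.2(ii) *on $N_j$, and that*
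$$\varepsilon_j:=\sum_{n\in N_j}\|S_n\phi_n-\phi_{n+1}\|\to0.\tag{3.11}$$
*Then there are weights $\alpha_n\in[0,1]$ satisfying* (C1)–(C3) *and* (C5) *such that, for every $x_0$, the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n$ has a subsequence converging strongly to $u$.*

*Proof* In each block of $N_j$, put $\alpha_n=j^{-4}$ on the $j^3$ selected indices. Put $\alpha_n=0$ elsewhere. Each block of $N_j$ has weight $1/j$, so $\alpha(N_j)=j$. Moreover, $\sum|\alpha_{n+1}-\alpha_n|\le\sum_j2j^{-2}$. With Lemma 2.3, this verifies all four conditions.

The iterates are bounded, and for $n\in N_j$,
$$\|x_{n+1}-\phi_{n+1}\|\le\frac{\alpha_n}j+(1-\alpha_n)\|x_n-\phi_n\|+\|S_n\phi_n-\phi_{n+1}\|.$$
At the last selected index $n$ of $N_j$ we obtain
$$\|x_{n+1}-u\|\le\frac2j+e^{-j}\bigl(1+\sup_m\|x_m\|\bigr)+\varepsilon_j,$$
which tends to zero. □

The first example shows that slightly *increasing* one of the two parameters can destroy convergence. Its operators form a discrete version of the Friedrichs model [16].

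**Theorem 3.3** *There are a separable Hilbert space $H=C$, a unit vector $u$, and mappings $F,T$, with $F$ and $I-T$ compact and skew-adjoint and with $\Omega=\{0\}$, that have the following property. For every $\{r_n\}$ satisfying* (3.10)*, there are weights satisfying* (C1)–(C3) *and* (C5)*, and parameters $r_n'\ge r_n$ with $r_n'/r_n\to1$, such that*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_{r_n'}F_{r_n}x_n$$
*has $u$ as a strong cluster point and does not converge strongly, for every $x_0$.*

*Proof* Let $H=\ell^2(\mathbb Z;\mathbb C)$, with standard basis $\{\mathbf e_l\}$, and put
$$u=\mathbf e_0,\qquad v=\sum_{l\ne0}|l|^{-3/4}\mathbf e_l,\qquad Qx=(x,u)v+(x,v)u.$$
Let $D\mathbf e_0=0$ and $D\mathbf e_l=\mathbf e_l/l$ for $l\neq0$. Define
$$F=\mathrm i(D-Q),\qquad T=I-\mathrm iQ.$$
Then $\Omega=\ker D\cap\ker Q=\{0\}$. For $0<\eta\le1$, put $K_\eta=\mathrm i(D+\eta Q)$.

*Step 1. The components of $u$ in the eigenspaces of $K_\eta$ tend to zero uniformly as $\eta\to0$.* Fix $\beta>0$. Suppose that $\psi$ is a unit eigenvector of $D+\eta Q$ with eigenvalue $\tau$ and $|\psi_0|\ge\beta$. Then
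$$\tau\psi_0=\eta(\psi,v),\qquad(\tau-1/l)\psi_l=\eta|l|^{-3/4}\psi_0\quad(l\ne0).$$
The second equation excludes $\tau=0$. The first gives $|\tau|\le\eta\|v\|/\beta$, which is at most $1$ for small $\eta$.

Choose $l$ of the same sign as $\tau$ with $1/(|l|+1)<|\tau|\le1/|l|$. Then $|\tau-1/l|\le l^{-2}$, so
$$\eta\beta\le|l|^{-5/4}\le(2|\tau|)^{5/4}\le(2\eta\|v\|/\beta)^{5/4}.$$
This is impossible for small $\eta$.

*Step 2. The error in one step.* Each point $\phi$ of the orbit $e^{-tK_\eta}u$ satisfies $\|K_\eta\phi\|=\|K_\eta u\|=\eta\|v\|$. Hence $\|D\phi\|\le\eta(\|v\|+\|Q\|)$. Since $v$ lies in the closure of the range of $D$,
$$\chi(\eta):=\sup_t|(e^{-tK_\eta}u,v)|\to0\qquad(\eta\to0).$$
For $r'=(1+\eta)r$, the nonexpansive mapping $S=T_{r'}F_r$ has inverse
$$S^{-1}=(I+rF)(I+\mathrm ir'Q)=I+rK_\eta+\mathrm irr'FQ.$$
Taylor's formula now gives, for $\phi$ on the orbit,
$$\|Se^{rK_\eta}\phi-\phi\|\le\|e^{rK_\eta}\phi-S^{-1}\phi\|\le\tfrac12r^2\|K_\eta^2\phi\|+2r^2\|F\|\|Q\phi\|.$$
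Thus, with $M_3$ independent of $r$, $\eta$ and $\phi$,
$$\|Se^{rK_\eta}\phi-\phi\|\le M_3r^2\bigl(\eta+\chi(\eta)+|(\phi,u)|\bigr).\tag{3.12}$$

*Step 3. Choice of parameters.* Choose $\eta_j$ so small that $\eta_j+\chi(\eta_j)\le j^{-3}$ and that Proposition 3.2 applies to $K_{\eta_j}$ with $\beta=j^{-3}$. It supplies successive intervals $N_j$ and vectors $\phi_n$. Put $r_n'=(1+\eta_j)r_n$ on $N_j$ and $r_n'=r_n$ elsewhere. For $S_n=T_{r_n'}F_{r_n}$, (3.12) gives $\varepsilon_j\le4M_3/j$. Proposition 3.3 yields the weights and the cluster point $u$.

*Step 4. Divergence.* If $\{x_n\}$ converged strongly, its limit would be $u$. Put $d_n=\|x_n\|^2-\|S_nx_n\|^2$. Then
$$d_n\le\|x_n\|^2-\|x_{n+1}\|^2+O(\alpha_n).$$
Summing over blocks would give $d(P_i)\to0$, so $\liminf d_n/\rho_n=0$. Since $r_n'\ge r_n$, the proof of Lemma 2.2 applies unchanged and gives $u\in\Omega$, a contradiction. □

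With the same data and weights but $r_n'=r_n$, Theorem 3.2 gives $x_n\to0$.

The second example keeps the common parameter. One of its operators is the normal cone of a subspace $C$, whose resolvent is $P_C$. That alternating a projection with a unitary evolution can behave differently at different step sizes is known from the counterexample of Matolcsi and Shvidkoy [17] to a Trotter formula.

**Theorem 3.4** *Let $\{r_n\}$ satisfy* (3.10). *There are a separable Hilbert space $H$, a closed subspace $C$, a unit vector $u\in C$, a single-valued linear maximal monotone operator $B$ with $C\cap B^{-1}0=\{0\}$, and weights satisfying* (C1)–(C3) *and* (C5)*, such that*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I+r_nB)^{-1}P_Cx_n$$
*has $u$ as a strong cluster point and does not converge strongly, for every $x_0$.*

*Proof* *Step 1. The operator.* Let $C=\mathbb Cu\oplus E_1\oplus E_2\oplus\cdots$, with finite-dimensional $E_j$. Let $\Pi_j$ be the projection of $C$ onto $W_j=\mathbb Cu\oplus E_j$. Let $K_j$ be an invertible skew-adjoint operator on $W_j$ with $\|K_j\|\le2^{-j}$, and let $\omega_j\ge1$. These objects will be specified in Step 2.

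Using new, mutually orthogonal copies of the spaces $W_j$, put $H=C\oplus W_1\oplus W_2\oplus\cdots$. Define
$$B\bigl(x,(y_j)\bigr)=\Bigl(-\sum_j\omega_jy_j,\ (b_j)\Bigr),\qquad b_j=\omega_j\Pi_jx+\omega_j^2K_j^{-1}y_j,$$
on the vectors for which $\sum\|b_j\|^2<\infty$. In the first component, $y_j$ is read as an element of $W_j\subset C$. The series converges absolutely because $\omega_jy_j=K_j(b_j/\omega_j-\Pi_jx)$. Direct calculation gives $\langle Bw,w\rangle=0$ on the domain, so $B$ is monotone. If $B(x,0)=0$, then every $\Pi_jx$ vanishes, and so $x=0$.

For $r>0$, put
$$R_j=(I+r\omega_j^2K_j^{-1})^{-1},\qquad Y_j(r)=r\omega_j^2R_j\Pi_j.$$
Diagonalizing $K_j$ shows that $Y_j(r)$ is monotone and that
$$\|Y_j(r)\|\le\min\{r\omega_j^2,\|K_j\|\},\qquad Y_j(r)\to K_j\Pi_j\quad\text{as }\omega_j\to\infty.\tag{3.13}$$
So $Y(r)=\sum_jY_j(r)$ is a bounded monotone operator on $C$.

The equation $(I+rB)(x,(y_j))=(\xi,(\zeta_j))$ is solved by
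$$x=(I+rY(r))^{-1}\Bigl(\xi+r\sum_j\omega_jR_j\zeta_j\Bigr),\qquad y_j=R_j(\zeta_j-r\omega_j\Pi_jx).$$
Indeed, $r\omega_j\|R_j\|\le2^{-j}$, so the series converges and $\|y_j\|\le\|\zeta_j\|+2^{-j}\|x\|$. Moreover, $b_j=(\zeta_j-y_j)/r$ is square summable. Thus $I+rB$ is onto, $B$ is maximal monotone, and
$$P_C(I+rB)^{-1}|_C=(I+rY(r))^{-1}.\tag{3.14}$$

*Step 2. The inductive choice.* Suppose that $W_\nu,K_\nu,\omega_\nu$ and intervals $N_\nu$ have been chosen for $\nu<j$. Put
$$\Lambda_j=1+\sum_{\nu<j}\omega_\nu^2,\qquad\beta=j^{-3}/\Lambda_j.$$
Let $W_j$ have dimension $L>\beta^{-2}$, and take an orthonormal basis with $u=L^{-1/2}(\mathbf e_1+\dots+\mathbf e_L)$. Define $K_j\mathbf e_l=\mathrm il\sigma\mathbf e_l$, with $\sigma>0$ so small that
$$\|K_j\|\Bigl(1+\sum_{\nu<j}\sum_{n\in N_\nu}r_n\Bigr)\le2^{-j}.\tag{3.15}$$
Proposition 3.2 gives an interval $N_j$, later than the previous ones, and unit vectors $\phi_n\in W_j$. Finally, use (3.13) to choose $\omega_j\ge1$ with
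$$\sum_{n\in N_j}r_n\|Y_j(r_n)-K_j\Pi_j\|\le1/j.\tag{3.16}$$

*Step 3. Verification of* (3.11). Put $S_n=(I+r_nY(r_n))^{-1}$ and let $n\in N_j$. Then
$$\|S_n\phi_n-\phi_{n+1}\|\le\bigl\|\bigl(e^{r_nK_j}-I-r_nY(r_n)\bigr)\phi_{n+1}\bigr\|.$$
For $\nu\neq j$ we have $\Pi_\nu\phi_{n+1}=(\phi_{n+1},u)u$. Apply the bound $r\omega_\nu^2$ from (3.13) when $\nu<j$, and the bound $\|K_\nu\|$ when $\nu>j$. The right side is then at most
$$\tfrac12r_n^2\|K_j\|^2+r_n\|Y_j(r_n)-K_j\Pi_j\|+\Lambda_jr_n^2|(\phi_{n+1},u)|+r_n\sum_{\nu>j}\|K_\nu\|.$$
By Proposition 3.2(i), (3.15) and (3.16),
$$\varepsilon_j\le j^24^{-j}+\frac1j+\frac2j+2^{-j}\to0.$$

*Step 4. Conclusion.* By (3.14), $P_Cx_{n+1}=\alpha_nu+(1-\alpha_n)S_nP_Cx_n$. With the weights from Proposition 3.3, a subsequence of $\{P_Cx_n\}$ converges to $u$. Also $\|x_{n+1}\|\le\alpha_n+(1-\alpha_n)\|x_n\|$, so (C2) gives $\limsup\|x_n\|\le1$. Hence the same subsequence of $\{x_n\}$ converges to $u$.

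If the whole sequence converged strongly, the argument in Step 4 of Theorem 3.3 would make $u$ a common zero of $N_C$ and $B$. The only common zero is $0$. □

**Remark 3.1** (1) Theorem 3.2 removes (C3) and (C4) from Theorem 3.2 of [6] and replaces (C1) by (C5). When $\liminf r_n>0$, condition (C5) is just (C1). For $\alpha_n=(n+1)^{-a}$ and $r_n=(n+1)^{-b}$ with $a,b\ge0$, the exact range is $2b<a\le1$.

(2) Necessity refers to convergence for all admissible data. Particular mappings, and the one-resolvent schemes obtained by taking $F=0$ or $T=I$, may allow further parameters.

(3) By Corollary 3.2, the operator $B$ in Theorem 3.4 is necessarily unbounded. Theorems 3.3 and 3.4 show that (C2) and (C5) do not suffice in their wider settings. We do not determine the exact conditions for those settings.
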